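# When integrators can replace hysteresis: an exact criterion for static global stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a smooth nonlinear plant with $n$ states, $m\ge1$ inputs and a stabilizable linearization, driven through $r$ integrators per input. For $r\ge 5+4(n+4m)(n+m+1)$, we prove that the cascade has a smooth static globally stabilizing state feedback if and only if two conditions hold. First, compact sets of plant states can be steered arbitrarily near the origin by open-loop controls that depend continuously on the initial state and leave the origin at rest. Second, the plant with one integrator has a locally exponentially stabilizing feedback with no other equilibrium. The plant itself need not be stabilizable by static feedback. For such cascades, a hysteresis between a smooth global and a smooth local controller can be replaced by static feedback exactly when the second condition holds. Examples show that this condition cannot be dropped, and that two integrators do not suffice in general.

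## 1 Introduction

Backstepping transfers a smooth stabilizing feedback from a plant to the same plant preceded by integrators [2, 3]. It gives nothing when no such feedback is available. Stein Shiromoto, Andrieu and Prieur [1] met this difficulty for a class of single-input systems. They drive the state to a compact set with one controller, finish with a local controller, and join the two by hysteresis. They motivate the logic variable by observing that a continuous global stabilizer need not exist. This leaves a basic question: when does the controller really need memory?

We answer it for every smooth plant with a stabilizable linearization, once the chain of integrators is long enough. Apart from a necessary open-loop condition, the only obstacle lies in the set of equilibria. When the branch of equilibria through the origin is regular, the obstacle occurs exactly when this branch is bounded.

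The closest earlier work is as follows. Coron and Praly [4] showed that adding an integrator can make a system locally stabilizable. Hybrid and time-varying ways to unite two controllers, and obstructions to continuous uniting, appear in [5, 6]. Sufficient conditions for static uniting are given in [7, 8]. Open-loop controllability is known to yield discontinuous feedback [9] and, under further hypotheses, time-varying feedback [10, 11]; continuous dependence of the control on the initial state is central in [11]. For singular triangular systems, Korobov and Pavlichkov [12] showed that equilibria can prevent static stabilization, and Pavlichkov and Ge [13] used periodic feedback instead. We know of no earlier necessary and sufficient condition of the present kind for smooth static feedback.

The proof first builds a dynamic controller with a memory and an unbounded clock. It then stores the controller state in the integrators. Two integrators can carry a fast oscillation that the plant averages out. The complex amplitude of this oscillation acts as a controller state, provided there is a phase reference, and any moving coordinate supplies one. At an equilibrium no coordinate moves, and this is where the second condition enters. The averaging corrector that we use is classical [14], and oscillating along a local coordinate is an idea from convex integration [15].

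Section 2 states the problem and Section 3 the main result. Section 4 gives ways to check the assumptions. Section 5 contains examples, Section 6 the proofs, and Section 7 concluding remarks.

**Notation.** Smooth means $C^\infty$. The derivative of a function $W$ along a vector field $X$ is $XW$. We fix a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. We identify $\mathbb C$ with $\mathbb R^2$, with scalar product $\langle\cdot,\cdot\rangle$.

## 2 Problem statement

*A. Class of systems.* Let $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be smooth, with $F(0,0)=0$. For $r\ge1$, consider

$$\Sigma_r:\qquad \dot z=F(z,y_1),\quad \dot y_1=y_2,\quad\dots,\quad \dot y_r=u .$$

The plant $\dot z=F(z,u)$ is denoted $\Sigma_0$. The smooth systems of [1] are instances of $\Sigma_0$. They are feedback equivalent to instances of $\Sigma_1$ when their perturbation terms do not depend on the input.

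We write $\Sigma_r$ as $\dot p=f(p)+Bu$ and put $x=(z,y_1)$. Let $\mathcal E=F^{-1}(0)$. The zero set of $f$ is $\mathcal E\times\{0\}$, which we also denote by $\mathcal E$. The connected component of $\mathcal E$ containing the origin is $\mathcal E_0$.

*B. Preliminaries.* Consider $\dot q=g(q)+Cv$, with $g(0)=0$ and $C$ constant. A *strict control Lyapunov function* (strict CLF) is a smooth, proper, positive definite function $W$ such that

$$q\ne0,\quad dW(q)C=0\quad\Longrightarrow\quad dW(q)g(q)<0,$$

and whose quadratic part at $0$ has the same properties for the linearized system.

A *free state* is a state whose derivative is an additional input. If $\zeta$ is free, the implication above only concerns points where $\partial_\zeta W=0$. It is therefore preserved by diffeomorphisms $(p,\zeta)\mapsto(p,\Phi(p,\zeta))$ that fix the origin.

We use four standard facts.

- **(P1)** Let $W$ be a strict CLF and let $\sigma\ge0$ be smooth and proper. For a large enough smooth function $\gamma$, the feedback $v=-\gamma(\sigma)C^T\nabla W$ gives $\dot W<0$ off the origin and $\dot W\le-c|q|^2$ near it. Conversely, a smooth proper positive definite function, with positive definite Hessian at $0$, that satisfies these inequalities for some smooth feedback is a strict CLF (cf. [16]).
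- **(P2)** Adding integrators to some of the inputs preserves the existence of a strict CLF [2, 3].
- **(P3)** By Kurzweil's theorem [17], a continuous stabilizer of $\Sigma_r$ can be replaced by one that is also smooth off the origin, without shrinking the basin. Solutions are then unique in forward time and depend continuously on the initial state.
- **(P4)** An asymptotically stable equilibrium of a continuous vector field on $\mathbb R^d$ has index $(-1)^d$ [18].

*C. Assumptions.*

**Assumption 1 (Linearization).** The pair $(\partial_zF(0,0),\partial_yF(0,0))$ is stabilizable.

**Assumption 2 (Continuous steering).** For every closed ball $K\subset\mathbb R^n$ centered at $0$ and every $\varepsilon>0$, there are $T>0$ and a continuous $v:[0,T]\times K\to\mathbb R^m$, with $v(\cdot,0)=0$, having the following property. For each $z_0\in K$, the solution of $\dot z=F(z,v(t,z_0))$, $z(0)=z_0$, exists on $[0,T]$ and satisfies $|z(T)|<\varepsilon$.

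**Assumption 3 (Equilibria).** There is a smooth $k_0:\mathbb R^{n+m}\to\mathbb R^m$, with $k_0(0)=0$, that locally exponentially stabilizes $\Sigma_1$ and does not vanish on $\mathcal E\setminus\{0\}$.

Away from the origin, Assumption 3 only excludes closed-loop equilibria. It allows cycles and finite escape times.

## 3 Results

Put

$$N=n+4m,\qquad \mu=n+m+1,\qquad r_0=5+4N\mu .$$

**Theorem 1.** *Let Assumption 1 hold and let $r\ge r_0$. The following are equivalent.*

(a) *Assumptions 2 and 3 hold.*

(b) *For some $s\ge1$, a continuous static feedback globally asymptotically stabilizes $\Sigma_s$.*

(c) *A smooth static feedback renders the origin of $\Sigma_r$ globally asymptotically and locally exponentially stable.*

(d) *Every smooth locally exponentially stabilizing feedback for $\Sigma_r$ coincides near the origin with a smooth static globally asymptotically stabilizing feedback.*

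The implication (b)⇒(c) is also a converse to backstepping: under Assumption 1, integrators beyond the first $r_0$ can be removed without losing static stabilizability.

## 4 Checking the assumptions

We call $\Sigma_s$ *semiglobally stabilizable* if every compact set lies in the basin of attraction of the origin for some continuous static stabilizing feedback.

**Proposition 2.** *Assumption 2 holds in each of the following cases.*

1. *Some $\Sigma_s$, $s\ge1$, is semiglobally stabilizable.*
2. *Some $\Sigma_s$, $s\ge1$, is uniformly globally asymptotically stabilized by a locally Lipschitz dynamic or time-varying feedback.*
3. *Some $\Sigma_s$, $s\ge0$, has smooth feedbacks $\varphi_g$ and $\varphi_\ell$ as follows. A compact set $\mathbf A\ni0$ is globally asymptotically stable under $\varphi_g$. The feedback $\varphi_\ell$ vanishes at the origin and asymptotically stabilizes it, with a basin containing $\mathbf A$.*

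Case 3 is the configuration joined by hysteresis in [1], here with a smooth local controller.

**Proposition 3.** *Let Assumption 1 hold, and let $DF$ have rank $n$ on $\mathcal E_0$. Then Assumption 3 holds if and only if $\mathcal E_0$ is unbounded. If $\mathcal E_0$ is bounded, no $\Sigma_s$ with $s\ge1$ is semiglobally stabilizable.*

Combining these propositions with Theorem 1 gives the following.

**Corollary 4.** *Let Assumption 1 hold and let $r\ge r_0$.*

1. *In cases 2 and 3 of Proposition 2, $\Sigma_r$ has a smooth static global stabilizer if and only if Assumption 3 holds.*
2. *Let $DF$ have rank $n$ on $\mathcal E_0$. Then $\Sigma_r$ has a smooth static global stabilizer if and only if Assumption 2 holds and $\mathcal E_0$ is unbounded. This is also equivalent to semiglobal stabilizability of $\Sigma_r$.*

## 5 Illustration

In both examples $n=m=1$ and $\partial_yF(0,0)\ne0$, so Assumption 1 holds.

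### 5.1 Two integrators are not enough

Let

$$F(z,y)=y(2-y)(1+z+y).$$

Choose a smooth $\psi$ with $\psi(0)=0$, equal to $-1/2$ for $z\ge\varepsilon/2$ and to $z-2$ for $z\le-\varepsilon/2$. Then $zF(z,\psi(z))<0$ for $|z|\ge\varepsilon/2$. Evaluating $\psi$ along its closed-loop solutions gives Assumption 2.

The set $\mathcal E$ consists of three lines. After the origin is removed it has two components, namely $\mathcal E_+=\{y=0,\ z>0\}$ and the rest. The local stabilizer $-z-y$ of $\Sigma_1$ extends from a neighborhood of $0$ to a smooth function that is negative on $\mathcal E_+$ and positive on the other component. So Assumption 3 holds, and $\Sigma_r$ has a smooth static global stabilizer for all $r\ge65$.

However, $\Sigma_1$ and $\Sigma_2$ have no continuous one. Suppose that $u$ is such a feedback, smooth off the origin by (P3). It does not vanish on $\mathcal E\setminus\{0\}$. By the degree argument of Section 6.1, it is negative on $\mathcal E_+$ and positive on the other component, which contains the line $y=2$.

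We now apply Ważewski's principle [19]. In the strip $\{z\ge1,\ 0\le y_1\le2\}$ we have $\dot z\ge0$, so every solution must leave through $y_1=0$ or $y_1=2$. By the signs of $u$, a solution that reaches either side crosses it immediately. Leaving through a given side is therefore an open condition on the initial state. This splits the segment $\{z=1,\ 0\le y_1\le2\}$, with $y_2=0$ if $r=2$, into two disjoint nonempty open sets, a contradiction.

### 5.2 No number of integrators is enough

Let

$$F(z,y)=(z^2+y^2-2y)(3+z-y).$$

Assumption 2 follows as above, with $\psi=z+4$ on the right and $\psi=z-1$ on the left. But $\mathcal E_0$ is a circle on which $DF\ne0$. By Proposition 3, no $\Sigma_r$ with $r\ge1$ is even semiglobally stabilizable. This obstruction is of the kind found in [12].

## 6 Proofs

### 6.1 Necessity in Theorem 1

Let $k(x)$ be a smooth locally exponentially stabilizing feedback for $\Sigma_1$. For $s\ge2$, put $e_1=y_2-k(x)$ and $e_{i+1}=\dot e_i$. Then $(x,e_1,\dots,e_{s-1})$ are global coordinates for $\Sigma_s$. For $\lambda>0$, let $u_\lambda$ be the feedback that imposes $(d/dt+\lambda)^{s-1}e_1=0$. For $s=1$, let $u_\lambda=k$.

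Each $u_\lambda$ is locally exponentially stabilizing. Derivatives along $f$ vanish on $\mathcal E$, and $e_1=-k$ there, so

$$u_\lambda=\lambda^{s-1}k\quad\text{on }\mathcal E. \tag{1}$$

Assume (b), with a feedback $u$ as in (P3). The component $y_1(t)$ of the solution starting at $(z_0,0,\dots,0)$ provides the controls of Assumption 2.

By Assumption 1, $\Sigma_1$ has a linear local stabilizer $k$, and $DF(0)$ is onto. Hence $\mathcal E$ is an $m$-manifold near $0$, cut out regularly by the nontrivial components of $f$. The index of $f+Bu$ at $0$ equals the local degree of $u|_{\mathcal E}$, up to a sign independent of $u$. By (P4) and (1), $u|_{\mathcal E}$ and $k|_{\mathcal E}$ have the same local degree $\pm1$.

On a small sphere of $\mathcal E$ around $0$, these two maps are thus homotopic in $\mathbb R^m\setminus\{0\}$. This is Hopf's theorem for $m\ge2$, and is immediate for $m=1$. Since $u\ne0$ on $\mathcal E\setminus\{0\}$, we obtain a continuous map on $\mathcal E$ that equals $k$ near $0$ and has no other zero. Extension and smoothing give $k_0$. Thus (b) implies (a).

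In Sections 6.2–6.5 we assume (a).

### 6.2 Steering with a prescribed direction at equilibria

We work with $\Sigma_4$, whose state is $p\in\mathbb R^N$. The coordinates $(x,e)$ and the feedbacks $u_\lambda$ are those associated with $k_0$. In particular,

$$\dot x=X_0(x)+(0,e_1),\qquad X_0=(F,k_0),$$

and $X_0$ vanishes only at $0$. Put $X=f+Bu_1$. Fix a positive definite quadratic form $V(p)$ and $c>0$ such that $XV\le-cV$ on $\{V\le2\}$.

Call a vector at $p$ *admissible* if it equals $\theta(f(p)+Bu)$ with $\theta\ge0$, where $u$ must be a positive multiple of $k_0(x)$ if $p\in\mathcal E$. The admissible vectors at $p$ form a convex cone. By (1), this cone contains every $f+Bu_\lambda$.

**Lemma 5.** *Let $K$ be a compact set of points $(p,a)\in\mathbb R^N\times\mathbb R^{n+m}$. There is a smooth time-dependent vector field $Y=(Y^p,Y^a)$, compactly supported in time and space, whose flow takes $K$ into $\{V(p)<1\}$. Its component $Y^p$ is admissible and vanishes near $\{p=0\}$.*

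*Proof.* Choose a ball $K'\subset\mathbb R^{n+m}$ centered at $0$ whose interior contains the $x$-projection of $K$. Choose an open ball $D$ around $0$ such that $V<1$ when $x\in\overline D$ and $e=0$.

*Step 1: open-loop trajectories.* Take $v$ from Assumption 2, for a large ball and a small $\varepsilon$. Approximate it, boundedly and in $L^1$ uniformly in $z_0$, by a smooth $\tilde v$ that vanishes for $z_0=0$ and for $t$ near $0$ and $T$. For $a=(z_0,y_0)\in K'$, use

$$y_1(t)=\tilde v(t,z_0)+\chi(t/\epsilon)y_0,$$

with $\epsilon$ small. This gives a smooth family of trajectories $x(t,a)$ of $\Sigma_1$, going from $a$ into $D$. They solve

$$\dot x=X_0(x)+(0,d(t,a)),\qquad d=\dot y_1-k_0(x),\qquad d(\cdot,0)=0. \tag{2}$$

Cut $d$ off so that it vanishes when $t\le2\epsilon'$ or $|a|\le2\epsilon'$. For small $\epsilon'$, this changes $d$ little in $L^1$, uniformly in $a$. The solutions of (2) still end in $D$.

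*Step 2: dither.* Put $b(t,a)=(1-\chi(t/\epsilon'))(1-\chi(|a|/\epsilon'))$. Fix a unit vector $\mathbf e\in\mathbb R^m$, and replace $d$ by

$$d_\omega=d+\omega^{-1/2}b\sin(\omega t)\,\mathbf e .$$

As $\omega\to\infty$, $x$ and $\dot x$ converge uniformly to their previous values. Let $p(t,a)$ be the corresponding trajectory of $\Sigma_4$. It has $e_1=d_\omega$ and starts at $(x,e)=(a,0)$. We claim that, for large $\omega$,

$$p(t,a)\notin\mathcal E\quad\text{for }(t,a)\in\operatorname{supp}b. \tag{3}$$

On the compact part of $\operatorname{supp}b$ where $t\le2\epsilon'$ or $|a|\le2\epsilon'$, the limiting trajectory has followed $X_0$ from $a\ne0$. So $\dot x\ne0$ there for large $\omega$. On the rest of the support, $b=1$ locally and

$$y_3=\omega^{1/2}\cos(\omega t)\,\mathbf e+O(1),\qquad y_4=-\omega^{3/2}\sin(\omega t)\,\mathbf e+O(\omega^{1/2}).$$

These cannot both vanish. This proves (3).

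The trajectories $p(t,a)$ are generated by the control $u_1(p)+(\partial_t+1)^3d_\omega(t,a)$. By (3), we can multiply the second term by a function of $p$ that vanishes near $\mathcal E$, without changing these trajectories. Together with $\dot a=0$, this gives a field with admissible $p$-component. It takes the compact set

$$\Gamma=\{(x,e,a):x=a\in K',\ e=0\},$$

and hence a neighborhood of $\Gamma$, into $\{x\in D\}$.

*Step 3: concatenation.* Apply $u_\lambda$ for the time $\lambda^{-1/2}$, starting in a compact set. The function $e_1(t)$ is bounded independently of $\lambda\ge1$. As $\lambda\to\infty$, the displacement of $x$ and the final value of $e$ therefore tend to $0$.

We use four motions in succession:

1. $u_\lambda$ for the time $\lambda^{-1/2}$, with $\lambda$ large;
2. $\dot p=0$, $\dot a=x-a$, for a long time, after which the image of $K$ is as close to $\Gamma$ as we wish;
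3. the field of Step 2;
4. $u_{\lambda'}$ for the time $(\lambda')^{-1/2}$, with $\lambda'$ large, after which $V<1$.

Cut these fields off far from the trajectories, and reparametrize time with pauses at both ends and between the motions. All the $p$-components vanish at $p=0$. Multiplying them by $1-\chi(|p|/\epsilon'')$ thus changes them by $O(\epsilon'')$. By Gronwall's inequality, the final inequality $V<1$ persists for small $\epsilon''$. ∎

### 6.3 A Lyapunov function that is radial near the equilibria

**Lemma 6.** *The system $\Sigma_5$, with a free state $\eta\in\mathbb R^\mu$, has a strict CLF of the form*

$$R(p,|\eta|^2)+S(p,\eta).$$

*Here $R$ and $S$ are smooth, the derivative of $R$ in its second argument is at least $1$, and $S$ vanishes near $\mathcal E\times\mathbb R^\mu$.*

*Proof.* In this proof $p$ is the state of $\Sigma_4$. We write $\xi=y_5$ and $\eta=(a,w)$, where $w\in\mathbb R$ is a clock.

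*Step 1: a dynamic controller.* Choose products of balls $K_1\subset K_2\subset\cdots$ that exhaust the $(p,a)$-space, the first factor of $K_1$ containing $\{V\le2\}$. Let $Y_j$ be given by Lemma 5 for $K_j$. The choices are made inductively, so that $K_{j+1}$ contains the spatial support of $Y_j$.

Choose a smooth nonincreasing $\rho:\mathbb R\to(0,1/4]$, constant for $w\le1$, such that $Y_j^p=0$ on $\{V\le2\rho(j)\}$. Define a smooth field $Y(w,p,a)$ as follows.

- For $w\le1$, it is zero.
- For $w\in[j,j+\frac12]$, it is $Y_j$, rescaled to this time interval.
- For $w\in[j+\frac12,j+1]$, it is $\lambda_j(w)\chi(V/2)(X,0)$. Here $\lambda_j\ge0$ is supported inside the interval, and $\exp(-c\int\lambda_j)\le\rho(j+1)$.

Put $q=V(p)/\rho(w)$ and $M(w)=c^{-1}\big(1+(1+|w|)|\rho'(w)|/\rho(w)\big)$. Let $\mathcal X$ be the vector field

$$(\dot p,\dot a,\dot w)=(1-\chi(q))\,(Y,1)+\chi(q)\,(0,-a,-w)+M(w)\chi(q/2)\,(X,0,0).$$

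Its $p$-component is admissible.

On $\{q\le1\}$, $Y^p$ is a nonnegative multiple of $X$, and $|\dot w|\le1+|w|$. Hence $\dot q\le-q$ there. Solutions in this set are forward complete and enter the interior of the forward invariant set

$$\mathcal A=\{q\le1/2\}.$$

On $\mathcal A$ we have $\dot p=M(w)X$ and $\dot\eta=-\eta$, so these solutions converge to $0$.

Suppose that a solution never enters $\{q\le1\}$. Then $\dot w=1$. While $w\in[j,j+1]$, the set $K_{j+1}$ is invariant, and outside it the only motion of $(p,a)$ is that of $p$ within $\{V\le2\}$. So the solution is complete, and for some $j$ it lies in $K_j$ when $w=j$.

If $V\le2\rho(j)$ at that moment, then $V$ does not increase before $w=j+\frac12$. Otherwise the solution follows $Y_j$, because the flow of $Y_j$ cannot enter $\{V\le2\rho(j)\}$. In both cases $V<1$ at $w=j+\frac12$. Then $V\le\rho(j+1)$ at $w=j+1$, a contradiction. So every solution enters the interior of $\mathcal A$.

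*Step 2: its Lyapunov function.* Put $W_0=V(p)+|\eta|^2$. On $\mathcal A\setminus\{0\}$ we have $\mathcal XW_0<0$. Choose a smooth $h\ge0$ that vanishes on $\mathcal A$ and satisfies $h>\mathcal XW_0$ off the origin. With $\phi_t$ the flow of $\mathcal X$, set

$$W_1=W_0+\int_0^\infty h\circ\phi_t\,dt .$$

Locally the integral runs over a bounded interval, so $W_1$ is smooth. Moreover $W_1\ge W_0$, with equality on $\mathcal A$, and $\mathcal XW_1=\mathcal XW_0-h<0$ off the origin.

Consider a nonzero point where $\partial_\eta W_1=0$. By admissibility, $\partial_pW_1\,(f+Bu)<0$ for some $u$. If $p\in\mathcal E$, then $f=0$ and $u$ is a positive multiple of $k_0=u_1$, so $u_1$ also satisfies this inequality. The same holds on $\mathcal A$. A partition of unity now gives a smooth $k(p,\eta)$, equal to $u_1(p)$ near $\mathcal E\times\mathbb R^\mu$, such that

$$(p,\eta)\ne0,\quad\partial_\eta W_1=0\quad\Longrightarrow\quad\partial_pW_1\,(f+Bk)<0. \tag{4}$$

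*Step 3: one backstepping step.* On the closed set

$$\{(p,\xi,\eta):p\in\mathcal E,\ \xi=0,\ (p,\eta)\notin\operatorname{int}\mathcal A\}$$

we have $p\ne0$, and hence $k=k_0\ne0$. Choose a smooth $\beta(p,\xi,\eta)\in[0,1]$, equal to $1$ near this set and supported in $\{|\xi|<|k|/2\}$. Put

$$W_2=(1-\beta)W_1+\beta W_0+G(|p|^2+|\eta|^2)\,|\xi-k|^2 ,$$

where $G\ge1$ is smooth and nondecreasing.

Over any compact set of $(p,\eta)$, the support of $\beta$ is compact and avoids $\{\xi=k\}$. If $G$ is large enough, then $\partial_\xi W_2$ vanishes only where $\xi=k$. At such points $dW_2=dW_1$, so (4) gives the CLF inequality.

The function $W_2$ is proper, since $W_2\ge W_0+|\xi-k|^2$. Near $\mathcal E\times\{0\}\times\mathbb R^\mu$ it equals

$$R=V(p)+|\eta|^2+G(|p|^2+|\eta|^2)\,|\xi-u_1(p)|^2 .$$

This formula also shows that $W_2$ is strict at the origin. Take $S=W_2-R$. ∎

### 6.4 Distributing the memory over complex states

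A *modal system* consists of $\Sigma_5$, possibly with more integrators on the first scalar input, and of free states $\zeta_l\in\mathbb C$, called *modes*. We write $p$ for the states other than the modes. The first $N$ coordinates of $p$, those of $(z,y_1,\dots,y_4)$, satisfy $\dot p_i=f_i(p)$ whatever the inputs. They will serve as phase references.

A *gauge* is a smooth proper function $\sigma(p,\zeta)\ge0$ that depends on the modes only through the numbers $|\zeta_l|^2$, and is nondecreasing in each of them.

We shall fix constants $c_j>0$, and attach to each mode an index $i(l)\le N$ and a parity. For $\delta<1$, put

$$C_l=\bigcup_j\{|\sigma-j|\le\delta,\ |f_{i(l)}(p)|\ge c_j\},$$

where $j\ge0$ runs over the integers of that parity. A function is *$\delta$-phased* if, for some gauge, it is invariant under rotations of $\zeta_l$ outside $C_l$, for every $l$.

**Lemma 7.** *For suitable $c_j$, indices and parities, $\Sigma_5$ with $L=2N\mu$ modes has a $\frac23$-phased strict CLF.*

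*Proof.* Group the modes into $2N$ blocks $\zeta^\alpha\in\mathbb C^\mu$, one for each pair $\alpha$ consisting of an index and a parity. Take $\sigma=|p|^2+|\zeta|^2$ and $\delta=2/3$. Write $C_\alpha$ for the set attached to the modes of block $\alpha$.

Let $\mathcal S$ be the set of $(p,\zeta)$ such that $(p,\eta)\in\operatorname{supp}S$ for some $|\eta|\le|\zeta|$. It is closed and disjoint from $\{f_1=\dots=f_N=0\}$. Choose $c_j$ so that $\max_i|f_i|>c_j$ on the compact set $\mathcal S\cap\{|\sigma-j|\le1\}$. The interiors of the $C_\alpha$ then cover $\mathcal S$.

A normalized partition of unity gives smooth functions $s_\alpha(p,|\zeta|^2)\ge0$ such that $\sum_\alpha s_\alpha^2=1$ everywhere and $s_\alpha=0$ on $\mathcal S\setminus C_\alpha$. Put

$$\eta=\sum_\alpha s_\alpha\operatorname{Re}\zeta^\alpha,\qquad W=R(p,|\zeta|^2)+S(p,\eta).$$

Since $|\eta|\le|\zeta|$, the second term vanishes outside $\mathcal S$. On $\mathcal S\setminus C_\alpha$ it does not depend on the phases in block $\alpha$. So $W$ is $\frac23$-phased.

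The unit vector $(s_\alpha)$ stays in the nonnegative orthant, so it can be completed smoothly to an orthogonal matrix. This matrix depends only on $(p,|\zeta|^2)$. It therefore defines, for each $p$, a norm-preserving diffeomorphism $\zeta\mapsto(\eta,\eta^\perp)$, where $\eta^\perp$ includes the imaginary parts. In these coordinates,

$$W=R(p,|\eta|^2+|\eta^\perp|^2)+S(p,\eta).$$

This exceeds the function of Lemma 6 by at least $|\eta^\perp|^2$. Its $\eta^\perp$-derivative vanishes only at $\eta^\perp=0$, where the two functions have the same differential. Near the origin, $W=R(p,|\zeta|^2)$. Hence $W$ is a strict CLF. ∎

### 6.5 Replacing one mode by two integrators

**Lemma 8.** *Suppose that a modal system has a $\delta$-phased strict CLF, and let $0<\epsilon<1-\delta$. Delete one mode and add two integrators to the first scalar input. The new system has a $(\delta+\epsilon)$-phased strict CLF.*

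*Proof.* Denote the deleted mode by $\zeta$, its index by $i$, its set by $C$, and the other modes by $\zeta'$. Let $W$ be the CLF and $\sigma$ its gauge. We write $\mathrm i=\sqrt{-1}$.

*Step 0: scalings.* Let $A_1(p,t)$ and $A_2(p,t)$ be smooth, positive, and nondecreasing in $t$. Replace $\zeta$ by

$$(\alpha_1,\alpha_2)=(A_1(p,\sigma)\operatorname{Re}\zeta,\ A_2(p,\sigma)\operatorname{Im}\zeta).$$

This is a diffeomorphism. Indeed, the value of $\sigma$ is recovered as the unique solution of

$$t=\sigma\big(p,\ \alpha_1/A_1(p,t)+\mathrm i\,\alpha_2/A_2(p,t),\ \zeta'\big), \tag{5}$$

whose right side is nonincreasing in $t$.

Equation (5) shows that $\sigma$, in the new coordinates, is still a gauge for $\zeta'$. If $A_1=A_2$, it is also a gauge for the scaled mode. We shall use the following estimate, which holds because the left side minus the right side has slope at least $1$:

(∗) If $\alpha_1$ is changed, the solution of (5) changes by at most the change of the right side at the old solution.

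*Step 1: normalization.* Let $\mathcal X$ be the closed loop given by (P1), and let $k$ be its first scalar input. Outside the set attached to a given mode, $\mathcal X$ commutes with the rotations of that mode and $k$ is invariant under them.

Scale $\zeta$ by a rapidly increasing function $A(\sigma)$. Transport $W$, $\mathcal X$, $k$ and $\sigma$, keeping their names. The symmetries are preserved, and the inverse scaling has $\zeta$-derivative of norm at most $1/A$. By properness of $\sigma$ and by (∗), we can arrange that at every point

$$|\nabla_\zeta k|\le\tfrac12,\qquad |\sigma(p,Z+k,\zeta')-\sigma(p,Z,\zeta')|\le\epsilon\quad\text{whenever }|Z|=|\zeta|. \tag{6}$$

*Step 2: an oscillating field.* Introduce an auxiliary angle $\varphi$ and put $Z=e^{\mathrm i\varphi}\zeta$. A bar denotes the mean over $\varphi$.

Define a $\varphi$-dependent field $\mathcal Y$ on the $(p,\zeta,\zeta')$-space by making two changes to $\mathcal X$. Replace the first input by $k+\operatorname{Re}Z$. Replace $\dot\zeta$ by a function $\ell$ such that

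$$\mathcal Yk+\operatorname{Re}(e^{\mathrm i\varphi}\ell)=0,\qquad \bar\ell=\mathcal X\zeta . \tag{7}$$

To find $\ell$, write the first equation as $\langle\nu,\ell\rangle=g$. Here $\nu=\nabla_\zeta k+e^{-\mathrm i\varphi}$ is nonzero, and $g=-\partial_pk\,\dot p-\partial_{\zeta'}k\,\dot\zeta'$ is already known. Take

$$\ell=\frac{g\,\nu}{|\nu|^2}+\langle\mathrm i\nu,\lambda\rangle\,\mathrm i\nu,$$

with $\lambda\in\mathbb C$ independent of $\varphi$. The mean of the matrix $(\mathrm i\nu)(\mathrm i\nu)^T$ is at least $I/2$. So the second equation in (7) determines $\lambda$ uniquely and smoothly.

Thus $\bar{\mathcal Y}=\mathcal X$, and $\mathcal Y$ vanishes at the origin. Define $H$ by

$$\partial_\varphi H=(\mathcal Y-\mathcal X)W,\qquad\bar H=0 .$$

It vanishes to second order at the origin. Neither $\mathcal Y$ nor $H$ involves the frequency, which we choose next.

*Step 3: the frequency.* Fix $\delta'\in(\delta,1)$, and let $j$ run over the parity attached to $\zeta$. Choose smooth positive functions $\theta_j$ with $\theta_j(t)=|t|$ for $|t|\ge c_j/2$. For constants $\Omega_j>0$, put $\omega_j(p)=\Omega_j\theta_j(f_i(p))$. Define

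$$\frac1{\omega(p,\sigma)}=\sum_j\frac{\beta_j(\sigma)}{\omega_j(p)} .$$

Here $(\beta_j)$ is a fixed partition of unity on $[0,\infty)$, with $\beta_j=1$ where $|\sigma-j|\le\delta'$ and with monotone transitions in between.

Let the $\Omega_j$ be large and increase rapidly. Then $\omega$ is nondecreasing in $\sigma$. Since $\sigma$ is proper, $1/\omega$ and its differential can be made smaller than any prescribed positive continuous function.

Put $W'=W-H/\omega$. Then

$$(\mathcal Y+\omega\partial_\varphi)W'=\mathcal XW-\mathcal Y(H/\omega).$$

Near the origin the error terms are quadratic, while $W$ and $-\mathcal XW$ are bounded below by positive definite quadratic forms. We can therefore choose the $\Omega_j$ so that everywhere

$$W'\ge\tfrac12W,\qquad(\mathcal Y+\omega\partial_\varphi)W'\le\tfrac12\mathcal XW . \tag{8}$$

*Step 4: eliminating the angle.* We transfer $k$, $W'$ and the field $\mathcal Y+\omega\partial_\varphi$ to the $(p,Z,\zeta')$-space.

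Outside $C$, these objects are invariant under $(\zeta,\varphi)\mapsto(e^{\mathrm i\theta}\zeta,\varphi-\theta)$, because the formulas of Step 2 respect this action. So they descend to the variables $(p,Z,\zeta')$.

The set $C$ is contained in the union $O$ of the disjoint open sets

$$\{|\sigma-j|<\delta',\ |f_i|>c_j/2\}.$$

Over the $j$-th of these, restrict the objects to the graph

$$\varphi=\Omega_j\operatorname{sgn}(f_i)\,p_i .$$

The field is tangent to this graph, since the right side has derivative $\Omega_j|f_i|=\omega$. The graph is parametrized by $(p,Z,\zeta')$. The two definitions agree on $O\setminus C$. We obtain globally smooth objects satisfying (8).

*Step 5: the two integrators.* Put

$$\xi_1=k+\operatorname{Re}Z,\qquad\xi_2=-\omega\operatorname{Im}Z .$$

By Step 0, $(p,\operatorname{Re}Z,\xi_2,\zeta')$ are global coordinates. We claim that in these coordinates $|\partial k/\partial\operatorname{Re}Z|\le1/2$.

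On $O$, both $\omega$ and $\varphi$ are locally functions of $p$ alone, so the claim follows from (6). Outside $C$, the function $k$ depends on $Z$ only through $|Z|$. Moreover,

$$|Z|^2=(\operatorname{Re}Z)^2+\xi_2^2/\omega^2,$$

with $\omega$ nondecreasing in $|Z|$. So $|Z|$ is $1$-Lipschitz in $\operatorname{Re}Z$, and the claim again follows from (6).

Consequently $(p,\xi_1,\xi_2,\zeta')$ are global coordinates centered at the origin. The first input of the $p$-equation is $\xi_1$, and (7) gives

$$\dot\xi_1=\mathcal Yk+\operatorname{Re}(e^{\mathrm i\varphi}\ell)-\omega\operatorname{Im}Z=\xi_2 .$$

The vector field is therefore a closed loop of the new system, with the smooth function $\dot\xi_2$ as its first input. By (8) and (P1), $W'$ is a strict CLF.

*Step 6: the remaining modes.* Let $\tilde\sigma$ be $\sigma$ written in the coordinates $(p,\operatorname{Re}Z,\xi_2,\zeta')$. Put $\sigma'=\tilde\sigma(p,\xi_1,\xi_2,\zeta')$. By Step 0, $\sigma'$ is a gauge for the new system. By (∗) and (6), $|\sigma'-\sigma|\le\epsilon$.

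Let $\zeta_l$ be a remaining mode. Outside its old set $C_l$, rotation of $\zeta_l$ preserves $\xi_1$, $\xi_2$ and $W'$, since every formula above respects this symmetry. The set defined by $\sigma'$ and $\delta+\epsilon$ contains the old $C_l$. Hence $W'$ is $(\delta+\epsilon)$-phased. ∎

### 6.6 End of the proof of Theorem 1

Assume (a). Start from Lemma 7 and apply Lemma 8 $L$ times, with $\epsilon=1/(4L)$. No free state remains. The first input now has $5+2L=r_0$ integrators, and the others have five. By (P2), $\Sigma_r$ has a strict CLF for every $r\ge r_0$. By (P1), (c) holds.

Assume (c), with feedback $u^1$, and let $u^0$ be the prescribed local feedback. Put $A=Df(0)$ and $K_i=Du^i(0)$. Choose $Q_i>0$ such that $(A+BK_i)Q_i$ has negative definite symmetric part. For $\vartheta\in[0,1]$, set

$$Q_\vartheta=(1-\vartheta)Q_0+\vartheta Q_1,\qquad K_\vartheta=\big((1-\vartheta)K_0Q_0+\vartheta K_1Q_1\big)Q_\vartheta^{-1},$$

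$$u^\vartheta=K_\vartheta p+(1-\vartheta)(u^0-K_0p)+\vartheta(u^1-K_1p).$$

By convexity, on a fixed ball the derivative of $p^TQ_\vartheta^{-1}p$ under $u^\vartheta$ is at most $-c'|p|^2$, with $c'>0$ independent of $\vartheta$.

Now let $\vartheta=\vartheta(p)$ equal $0$ near the origin and $1$ outside an arbitrarily small ball, with $|p|\,|\nabla\vartheta|$ small. A slowly varying function of $\log|p|$ will do. The Lyapunov inequality persists with $c'/2$. So the basin contains a fixed neighborhood of $0$, outside which the feedback is $u^1$. Every solution enters that neighborhood. This proves (d).

Finally, (d) implies (b), because Assumption 1 provides a local exponential stabilizer. With Section 6.1, the proof is complete. ∎

### 6.7 Proof of Proposition 2

In cases 1 and 2, start the closed loop at $(z_0,0,\dots,0)$ and take $v(t,z_0)=y_1(t)$. In case 1, apply (P3) first.

In case 3, take a smooth proper Lyapunov function for $\mathbf A$. Choose a positive sublevel set contained in the basin of $\varphi_\ell$. Apply $\varphi_g$ until this set is reached, and apply $\varphi_\ell$ afterwards. The switching time is continuous in the initial state and vanishes near the origin.

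If $s\ge1$, the resulting $y_1(t)$ is the required control. If $s=0$, average the resulting input over a short moving time window. This makes it continuous and changes it uniformly little in $L^1$. ∎

### 6.8 Proof of Proposition 3

The set $\mathcal E_0$ is a connected $m$-manifold, open and closed in $\mathcal E$.

Suppose that it is bounded, and hence compact. By Section 6.1, any stabilizing feedback restricts to a map $\mathcal E_0\to\mathbb R^m$ with an isolated zero of degree $\pm1$ at the origin. The total degree of such a map is zero modulo $2$, so there is another zero. This excludes Assumption 3. It also excludes any stabilizer whose basin contains $\mathcal E_0$.

Suppose that $\mathcal E_0$ is unbounded. Let $k$ be a linear local stabilizer of $\Sigma_1$, and let $D$ be a small disc of $\mathcal E_0$ around $0$. Then $k|_D$ extends to $\mathcal E_0$ with no further zero. For $m=1$ this is clear, since $\mathcal E_0$ is a line. For $m\ge2$ it follows from Hopf's extension theorem, since $H^m(\mathcal E_0,D;\mathbb Z)=0$. Use a nonzero constant on $\mathcal E\setminus\mathcal E_0$, then extend and smooth. ∎

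## 7 Conclusion

For a smooth plant with a stabilizable linearization and a long enough chain of integrators, static global stabilizability is decided by an open-loop condition and a condition on the equilibria. When the latter holds, the integrators can replace a dynamic controller, or a hysteresis between two smooth controllers as in [1].

The construction uses nested high frequencies, so it is an existence proof rather than a practical design. We have not determined the least sufficient number of integrators: for $n=m=1$ it lies between $3$ and $65$. It remains open whether a bound independent of the dimension exists, and whether a similar criterion holds without Assumption 1.
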